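# Globally Near-Optimal Learning of Square Sparsifying Transforms from Arbitrary Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse coding in the transform model is solved by thresholding, but learning the transform is a non-convex problem whose known guarantees are local or assume randomly generated data. We give global guarantees for arbitrary data. For fixed sparsity $s$ and accuracy $\epsilon$, a polynomial-time algorithm solves the log-determinant regularized $\ell_0$ problem for an $n\times n$ transform to within $\lambda n/2$, plus an arbitrarily small fraction of the data energy. Here $\lambda$ is the weight of the regularizer, and the loss $\lambda n/2$ is a factor $e$ in the scale-free cost. We also find a square transform with condition number at most $1/\epsilon$ whose sparsification error nearly matches that of the best orthonormal transform. Both algorithms use sparsity $s+O(\sqrt{s\log(s/\epsilon)}+\log(s/\epsilon))$, and both have variants that run in time polynomial in $s$ and use quasi-polynomial sparsity. Conversely, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, a loss of order $\lambda n$ is unavoidable, and no efficient algorithm attains the second guarantee with an orthonormal output, even using sparsity $n^{1-\delta}$.

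## I. Introduction

A sparsifying transform for a class of signals is a matrix $W$ that maps each signal close to a sparse vector. Ravishankar and Bresler [1], [2] proposed to learn $W\in\mathbb R^{n\times n}$ from the columns $Y_i$ of a training matrix $Y\in\mathbb R^{n\times N}$ by solving

$$
\text{(P0)}\quad \min_{W,X}\; g(W,X)=\|WY-X\|_F^2+\lambda\big(\xi\|W\|_F^2-\log|\det W|\big)\quad\text{s.t. }\|X_i\|_0\le s\ \ \forall i,
$$

or its penalized version

$$
\text{(P1)}\quad \min_{W,X}\; g(W,X)+\sum_i\eta_i^2\|X_i\|_0 .
$$

Their case for the model is computational. Synthesis dictionary learning contains an NP-hard sparse coding problem, while (P0) can be minimized in closed form over either variable. Their analysis of the resulting alternating method is local, and they conjectured that it may reach global minimizers in some situations. The underlying question has remained open: can any efficient algorithm come close to the global optimum, without assumptions on the data?

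Later analyses of alternating and gradient methods require a good initialization [3]–[5]. Global recovery results for dictionaries assume random or partly random codes [6]–[8]. The closest result for arbitrary data is due to Bhaskara and Tai [9]. Applied to an orthonormal dictionary, their polynomial-time algorithm matches its error up to $\epsilon\|Y\|_F^2$, using $O(ns^2/\epsilon^5)$ atoms and sparsity $O(s^2/\epsilon^4)$. Its output is an overcomplete synthesis dictionary, so it does not give a feasible point of (P0). The hardness results in [10], [11] also concern the synthesis model.

We make three contributions.

- We show that (P1) is a largest-determinant problem, and use this to approximate the global minima of (P0) and (P1) for every data set.
- We show that a square transform, with condition number depending only on the accuracy, can be learned efficiently with nearly the error and nearly the sparsity of the best orthonormal transform.
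- We prove that the loss in the first result has the optimal order, and that the second is computationally impossible with an orthonormal output. Relaxing orthonormality to bounded conditioning therefore changes the complexity of the problem.

Several tools are borrowed. The factor $e$ comes from Nikolov's rounding of D-optimal designs [12], and the design iteration is the classical one analyzed by Khachiyan [13]. Our handling of the constraints adapts ideas from [14], [15]. The regularized sampling is a Poisson version of that of Dereziński, Liang and Mahoney [16]. The row search is related to the truncated power method [17]; see also [18] for bicriteria sparse PCA.

Section II rewrites the learning problems in determinantal form. Section III describes the algorithms and their cost. Section IV states the main results, and Section V concludes. The proofs are in the Appendices.

## II. Learning Formulations in Determinantal Form

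We remove zero columns of $Y$, and write $\lambda=\lambda_0\|Y\|_F^2$ as in [1]. For (P1), $s\ge1$ denotes any number with $\|Y_i\|^2\le2\xi s\eta_i^2$ for all $i$. This number bounds the sparsity of the thresholded codes when $\sqrt{2\xi}\,W$ is orthonormal. The sparsification error of $W$, and its minimum over orthonormal transforms, are

$$
E_s(W)=\min_{X:\ \|X_i\|_0\le s\ \forall i}\|WY-X\|_F^2,\qquad E_s^\perp=\min_{W^TW=I}E_s(W).
$$

The second problem is the limit of (P0) as $\lambda\to\infty$ with $\xi=1/2$ [1].

Replace $Y,W,X,\eta_i$ by $Y/\sqrt{\lambda\xi}$, $\sqrt{2\xi}\,W$, $\sqrt{2/\lambda}\,X$, $\sqrt{2/\lambda}\,\eta_i$, and multiply the objective by $2/\lambda$. Up to an additive constant, this gives

$$
g(W,X)=\|WY-X\|_F^2+\|W\|_F^2-\log(\det W)^2,\qquad \rho:=\|Y\|_F^2=\frac1{\lambda_0\xi}.
$$

We use these units except in Section IV and Appendix E.

For $S\subseteq\{1,\dots,N\}$, put $C=YY^T$, $C_S=\sum_{i\in S}Y_iY_i^T$, and

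$$
q(w,S)=w^T(I+C-C_S)w=\|w\|^2+\sum_{i\notin S}\langle w,Y_i\rangle^2 .
$$

A *candidate* is a pair $a=(w_a,S_a)$ with $q(w_a,S_a)=1$. In particular, $\|w_a\|\le1$. It represents a row $w_a^T$ of $W$, together with the row of $X$ obtained by restricting $w_a^TY$ to $S_a$. For prices $\beta_i\ge0$, write $\beta(S)=\sum_{i\in S}\beta_i$.

**Proposition 1.** *Let $\beta_i=\eta_i^2$. The minimum of (P1) equals $n-\max\log(\det U)^2$, where the $n$ rows of $U$ range over the vectors $e^{-\beta(S_a)/2}w_a$ given by candidates.*

*Proof:* Fix the row supports $S_j$ of $X$, charge $\beta(S_j)$ for each, and minimize over the entries. The cost is $\sum_j[q(w_j,S_j)+\beta(S_j)]-\log(\det W)^2$. The best scaling of each row makes $q(w_j,S_j)=1$. ∎

For (P0) we also need a fractional notion. A *mixture* $p$ assigns nonnegative weights with sum $n$ to finitely many candidates. Its *load* on signal $i$ and its *log-volume* are

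$$
m_i(p)=\sum_{a:\,i\in S_a}p_a,\qquad 
\Phi(p)=\inf_{A\succ0}\Big[\sum_ap_a\log(w_a^TAw_a)-\log\det A\Big].
$$

The loads are linear in $p$. The function $\Phi$ is concave, being an infimum of affine functions.

## III. Learning Algorithms

### A. Algorithms

Fix $\epsilon\in(0,1/64]$, and define

$$
\zeta=\min\{1/2,\ \epsilon\rho/n\},\qquad 
\omega(x)=\Big\lceil x+2\sqrt{x\log(x/\epsilon)}+2\log(x/\epsilon)\Big\rceil .
$$

We describe two algorithms, B1 and B2, which differ only in how they search for rows. Each has an inflation factor $\Gamma$:

$$
\Gamma=1\ \text{ for B1},\qquad \Gamma=\exp\big(O(\epsilon^{-1}\log^2(s/\epsilon))\big)\ \text{ for B2}.
$$

The second value is specified in Appendix A. For (P0), the output has sparsity $s'=\omega(\Gamma s)$. We may assume $\Gamma s<n$, since otherwise $(W,X)=(I,Y)$ is an allowed output and attains the lower bound $g\ge n$.

*1) Row Search Step.* Given prices $\beta_i\ge\epsilon\|Y_i\|^2/s$, put $u_a=e^{-\beta(S_a)/(2\Gamma)}w_a$.

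**Proposition 2.** *Given $M\succ0$, the search in Appendix A either returns a candidate with $u_a^TM^{-1}u_a\ge e^\zeta$, or certifies that*

$$
e^{-\beta(S)}\,w^TM^{-1}w\le e^{2\zeta}\big(q(w,S)+\epsilon\,w^TCw\big)\quad\text{for all } w \text{ and } S. \tag{1}
$$

*2) Design Step.* We maintain weights $x_a$ with sum $n$, and the matrix $M=\sum_ax_au_au_a^T$. We start with the columns of $(I+C)^{-1/2}$, empty supports, and unit weights. While the search returns a candidate, we multiply all weights by $1-\zeta/(6n)$ and add that candidate with weight $\zeta/6$. At termination we form the mixture $p_a=x_au_a^TM^{-1}u_a$.

**Proposition 3.** *The design step makes at most $12\rho/\zeta^2$ updates. At termination, for every pair $(W,X)$,*

$$
n-\Phi(p)+\frac1\Gamma\sum_i\beta_im_i(p)\ \le\ n-\log\det M\ \le\ g(W,X)+\sum_i\beta_i\|X_i\|_0+\epsilon\|WY\|_F^2+2\epsilon\rho. \tag{2}
$$

*3) Price Update Step.* For (P1), we run the design step once with $\beta_i=\eta_i^2$. For (P0), we run it $J=\lceil Nn^2/\epsilon^2\rceil$ times. Round $j$ uses the prices $\beta_i=(\epsilon/s+\Gamma b_i^j)\|Y_i\|^2$ and produces a mixture $p^j$. Starting from $b^1=0$, we obtain $b_i^{j+1}$ by clipping

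$$
b_i^j+\frac{\sqrt N}{\rho n\sqrt J}\,\|Y_i\|^2\big(m_i(p^j)-\Gamma s\big)
$$

to $[0,1]$. Let $\bar p$ be the average of the $p^j$. Its excess load is

$$
\Delta=\sum_i\|Y_i\|^2\big(m_i(\bar p)-\Gamma s\big)_+ .
$$

**Proposition 4.** *For every $(W,X)$ feasible for (P0),*

$$
n-\Phi(\bar p)+\Delta\le g(W,X)+\epsilon\|WY\|_F^2+4\epsilon\rho. \tag{3}
$$

*4) Rounding Step.* *Volume sampling* from weights $x_a$ and vectors $u_a$ selects $n$ indices with probability proportional to $\det(u_{a_1},\dots,u_{a_n})^2\prod_jx_{a_j}$. It takes polynomial time [19].

For (P1), we sample from the final design. For (P0), we sample from the weights $\bar p_a$ and the vectors $e^{z_a/2}w_a$. The scalars $z_a$, computed in Appendix C, make the inclusion probabilities close to $\bar p_a$. In both cases the sampled $w_a$ are the rows of $\hat W$, and $\hat X$ is obtained by thresholding $\hat WY$.

### B. The Orthonormal Limit

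To compete with $E_s^\perp$, we scale the data so that $\rho=\epsilon^2$ and compute $\bar p$ as above. Appendix D converts $\bar p$ into unit vectors $f_a$ and weights $r_a$ with $\sum_ar_af_af_a^T=I$. We then use a rounding that controls small singular values. Put $\gamma=\epsilon^{1/3}$ and $\theta=2\gamma^2/(1-2\gamma)$.

1. Draw a volume sample from $(r_a,f_a)$, and keep each element independently with probability $1-2\gamma$.
2. Add an independent $\mathrm{Poisson}(\gamma r_a)$ number of copies of each $f_a$.
3. If there are more than $n$ vectors, output $\hat W=I$. Otherwise stack them as rows, and pad with zero rows to get $F\in\mathbb R^{n\times n}$.
4. Obtain $\hat W$ by clipping the singular values of $F$ to $[\sqrt\theta,(8\epsilon)^{-1/2}]$.

Small dimensions are handled directly. If $n\le\Gamma s$, we output $I$. If $n<3\gamma^{-5}$, B1 searches a $\sqrt\epsilon$-net of the orthogonal group in spectral norm. For B2, the first case includes the second.

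### C. Computational Cost

We count operations on real numbers. Matrix decompositions are treated as exact, as in [1], and so are elementary functions and random draws. The algorithms make polynomially many row searches, and their other iterative steps are polynomial. By Appendix A, the total costs are

$$
\text{B1: }\ \exp\big((s/\epsilon)^{O(1)}\big)\,\mathrm{poly}(n,N,\rho,1/\rho),\qquad 
\text{B2: }\ \mathrm{poly}(n,N,1/\epsilon,\rho,1/\rho).
$$

The degrees of these polynomials are absolute constants.

## IV. Main Approximation Results

We return to the original units. Expectations refer only to the randomness of the algorithms.

### A. Results for Problems (P0) and (P1)

**Theorem 1.** *Let $Y$ be arbitrary, and let $\lambda,\xi>0$. Algorithms B1 and B2 return $\hat W\in\mathbb R^{n\times n}$ and $\hat X$ with $s'$-sparse columns such that, for every $(W,X)$ feasible for (P0),*

$$
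\mathbb E\,g(\hat W,\hat X)\le g(W,X)+\frac{\lambda n}2+\epsilon\Big(\|WY\|_F^2+\frac4\xi\|Y\|_F^2\Big).
$$

*For (P1), Algorithm B1 satisfies the same inequality with the objective of (P1) on both sides.*

Thus the penalized problem needs no relaxation of sparsity. The guarantee survives any further iterations of the alternating method of [1], since they do not increase the objective.

The loss has a multiplicative meaning. Define the scale-free cost

$$
\mathcal J(W,X)=\frac{\|WY-X\|_F^2+\lambda\xi\|W\|_F^2}{|\det W|^{2/n}} .
$$

Minimizing over a common scale gives

$$
\min_{c>0}g(cW,cX)=\frac{\lambda n}2\Big(1+\log\frac{2\mathcal J(W,X)}{\lambda n}\Big), \tag{4}
$$

so (P0) is equivalent to minimizing $\mathcal J$.

**Corollary 1.** *The expected objective in Theorem 1 exceeds the global minimum by at most $\lambda n/2+\epsilon(s+9)\|Y\|_F^2/(2\xi)$. If $\epsilon\le\delta n\lambda_0\xi/(s+9)$, then for (P0),*

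$$
\mathbb E\log\mathcal J(\hat W,\hat X)\le\log\big(e^{1+\delta}\min\mathcal J\big).
$$

For fixed $s$, $\delta$ and $n\lambda_0\xi$, this is a polynomial-time approximation with factor $e^{1+\delta}$.

### B. Result for the Orthonormal Limit

Theorem 1 is uninformative when $\lambda n$ is large. The next result covers the limit $\lambda\to\infty$.

**Theorem 2.** *Let $Y$ be arbitrary. With either row search, the algorithm of Section III-B returns $\hat W\in\mathbb R^{n\times n}$ with all singular values in $[\epsilon^{1/3},\epsilon^{-1/2}]$, such that*

$$
\big(\mathbb E\,E_{s'}(\hat W)\big)^{1/2}\le (E_s^\perp)^{1/2}+8\sqrt\epsilon\,\|Y\|_F,\qquad 
\mathbb E\,\hat W^T\hat W\succeq(1-2\epsilon^{1/3})I .
$$

The second inequality shows that the error is not reduced by shrinking the data. The theorem also controls reconstruction. If $E_s^\perp\le\epsilon\|Y\|_F^2$, then the thresholded codes satisfy

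$$
\mathbb E\|Y-\hat W^{-1}\hat X\|_F^2\le\epsilon^{-2/3}\,\mathbb E\,E_{s'}(\hat W)\le81\epsilon^{1/3}\|Y\|_F^2 .
$$

### C. Hardness Results

**Theorem 3.** *There is an absolute constant $c>0$ such that the following holds for every fixed $\delta\in(0,1)$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm performs any of these tasks on all inputs with probability at least $2/3$.*

1. *Find an orthonormal $W$ with $E_{n^{1-\delta}}(W)\le E_1^\perp+c\|Y\|_F^2$.*
2. *For (P0) with $s=1$, find $(W,X)$ with $n^{1-\delta}$-sparse columns whose objective exceeds the minimum by at most $c(\lambda n+\|Y\|_F^2)$.*
3. *Solve (P1) to within $c(\lambda n+\|Y\|_F^2)$.*

*In parts 2 and 3 one may take $\xi=1/2$, with $s$ and $n\lambda_0$ bounded above and below by absolute constants.*

The hard instances lie in the range where B1 runs in polynomial time. Hence the loss $\lambda n/2$ in Theorem 1 is optimal up to a constant factor, and the output in Theorem 2 cannot be made orthonormal.

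## V. Conclusions

For fixed sparsity and accuracy, square transform learning can be solved to near-global optimality in polynomial time on arbitrary data. Allowing a bounded condition number gives an approximation scheme for the sparsification error, while requiring orthonormality rules one out.

These are worst-case complexity results. The algorithms are not practical as stated, and the bounds are not informative at the patch sizes used in [1]. They do not show that alternating minimization alone reaches a global minimizer. It remains open whether the factor $e$ can be lowered, and whether the sparsity of B2 can be made polynomial in $s$.

## Appendix A. The Row Search

For vectors $z_1,\dots,z_N$, let $Z_B$ have columns $z_i$, $i\in B$. We call $\|Z_B\|_F^2$ the *mass* of $B$.

**Lemma 1.** *Let $\delta\in(0,1]$ and $k,K\ge1$. Let the nonzero vectors $z_i$ satisfy $\sum_iz_iz_i^T\preceq KI$. Suppose an unknown set $S$ has mass at most $k$ and $\|Z_S\|_2^2\ge1+\delta$. Then one can compute:*

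*(a) in time $\exp((2kK/\delta)^{O(1)})\,\mathrm{poly}(n,N)$, a list of unit vectors, one of which satisfies $\|Z_S^Tb\|\ge1$;*

*(b) in time $\mathrm{poly}(n,N,\delta^{-1}\log 2k)$, a list of sets of mass at most $m_*=(2kK/\delta)^{O(\delta^{-1}\log2k)}$, one of which satisfies $\|Z_B\|_2\ge1$.*

*Proof:* Let $(\mu,\psi)$ be a top eigenpair of $T=Z_SZ_S^T$, with $\|\psi\|=1$. Call a unit vector $b$ *good* if $b^TTb\ge1+\delta/2$. Put $\tau_0=\delta/(40\sqrt k)$ and $\tau=\tau_0/(k+3)$.

We first analyze an inexact power iteration. Since $\sum_{i\in S}\langle z_i,\psi\rangle^2\ge1$, some $b_0=z_i/\|z_i\|$ has $|\langle b_0,\psi\rangle|\ge k^{-1/2}$. Suppose $b$ is not good, $|\langle b,\psi\rangle|\ge k^{-1/2}$, and $\|b'-Tb\|\le\tau_0$. Then $\|Tb\|^2\le\mu(1+\delta/2)\le\mu^2(1-\delta/4)$, so

$$
\|b'\|\le\mu(1-\delta/10),\qquad |\langle b',\psi\rangle|\ge\mu(1-\delta/40)|\langle b,\psi\rangle|\ge k^{-1/2}. \tag{5}
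$$

Replacing $b$ by $b'/\|b'\|$ therefore multiplies the overlap with $\psi$ by at least $1+\delta/20$. The overlap cannot exceed $1$. Hence every such sequence reaches a good vector within $R=\lceil20\delta^{-1}\log k\rceil+1$ steps.

Define $\Omega(b)=\{i:|\langle z_i,b\rangle|\ge\tau\|z_i\|\}$. This set has mass at most $K/\tau^2$. For any $B\supseteq\Omega(b)$,

$$
\|Tb-Z_{S\cap B}Z_{S\cap B}^Tb\|\le\tau k,\qquad \|Z_{S\setminus B}^Tb\|^2\le\tau^2k. \tag{6}
$$

(a) Let $V(b)$ be spanned by the left singular vectors of $Z_{\Omega(b)}$ with singular value above $\tau$. Its dimension is at most $K/\tau^4$. If $b$ is not good, then $\|Z_S^Tb\|\le2$. The vector $Z_{S\cap\Omega(b)}Z_{S\cap\Omega(b)}^Tb$ then has norm at most $k$ and lies within $2\tau$ of $V(b)$.

By (6), a $\tau$-net of the ball of radius $k$ in $V(b)$ contains a point within $\tau(k+3)=\tau_0$ of $Tb$. This net does not depend on $S$. Start from every $z_i/\|z_i\|$, and branch over all normalized nonzero net points to depth $R$. The resulting list contains a good vector.

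(b) For each starting vector, define $B_1=\Omega(b_0)$ and

$$
B_{j+1}=\big\{i:\ \|Z_{B_j}^Tz_i\|\ge\tau\|z_i\|/(2\sqrt k)\big\},\qquad 1\le j\le R .
$$

Each step multiplies the mass by at most $4kK/\tau^2$. We may thus take $m_*=(4kK/\tau^2)^{R+1}$.

For the analysis, let $b'=Z_{S\cap B_j}Z_{S\cap B_j}^Tb_{j-1}$ and $b_j=b'/\|b'\|$, until a good vector appears. If $\Omega(b_{j-1})\subseteq B_j$, then (6) shows that this is a valid inexact step. By (5), $b_j=Z_{B_j}v$ with $\|v\|\le2\sqrt k$. Hence $\Omega(b_j)\subseteq B_{j+1}$, and the induction continues. When $b_j$ is good, (6) gives $\|Z_{B_{j+1}}^Tb_j\|^2\ge1+\delta/2-\tau^2k\ge1$. ∎

*Proof of Proposition 2:* Put $A=e^{-\zeta}M^{-1}$. If $A\not\preceq I+C$, an eigenvector of $A-I-C$ gives the required candidate, with empty support. Otherwise,

$$
\Lambda_t:=I+C-e^{-t}A\succeq(1-e^{-t})(I+C)\qquad(t>0).
$$

Suppose $(w,S)$ violates (1). Let $t$ be the multiple of $\zeta$ with $\beta(S)<t\le\beta(S)+\zeta$. Then

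$$
w^TC_Sw>w^T(\Lambda_t+\epsilon C)w. \tag{7}
$$

Since $C_S\preceq C$, this forces $t<\log(1/\epsilon)$. The search tries every positive multiple of $\zeta$ in this range.

Set $H=\Lambda_t+\epsilon C/2$ and $z_i=H^{-1/2}Y_i$. Then $\sum_iz_iz_i^T\preceq KI$ with $K=2/\epsilon$. By (7), $\|Z_S\|_2^2\ge(1-\epsilon/2)^{-1}\ge1+\epsilon/2$. The lower bound on the prices gives

$$
\|Z_S\|_F^2\le\frac{\sum_{i\in S}\|Y_i\|^2}{1-e^{-t}}\le\frac s\epsilon\,\frac t{1-e^{-t}}\le k:=\frac s\epsilon\Big(1+\log\frac1\epsilon\Big).
$$

Thus the mass of $S$ is bounded independently of $n$, $N$ and $|S|$.

*Algorithm B1* applies Lemma 1(a) with $\delta=\epsilon/4$. For some listed $b$, the vector $w'=H^{-1/2}b$ satisfies $w'^TC_Sw'\ge w'^T\Lambda_tw'$. Equivalently, $e^{-t}w'^TAw'\ge q(w',S)$.

For each listed vector, we minimize $\log q(w',S')+\beta(S')$ over $S'$. Since $\log q=\min_{c>0}(cq-\log c-1)$, some minimizer has the form $\{i:c\langle w',Y_i\rangle^2\ge\beta_i\}$, and it is found by sorting. After rescaling, one of these pairs is the required candidate.

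*Algorithm B2* first discards all $i$ with $\beta_i>(4t/\epsilon)\|z_i\|^2$. This removes mass at most $\epsilon/4$ from $S$, so Lemma 1(b) applies with $\delta=\epsilon/4$. It gives a set $B$ with $\|Z_B\|_2\ge1$ and $\beta(B)\le\Gamma t$, where $\Gamma:=4m_*/\epsilon$. For a top left singular vector $b$ of $Z_B$, the vector $w'=H^{-1/2}b$ satisfies $e^{-\beta(B)/\Gamma}w'^TAw'\ge q(w',B)$, as required.

In both cases, if no candidate is found then no pair violates (1). ∎

## Appendix B. Proofs of Propositions 3 and 4

*Proof of Proposition 3:* Put $h=\zeta/(6n)$. By the matrix determinant lemma, an update increases $\log\det M$ by at least

$$
(n-1)\log(1-h)+\log\big(1-h+hn(1+\zeta)\big)\ge hn\zeta-3h^2n^2=\zeta^2/12 .
$$

Initially $\log\det M\ge-\rho$, and always $\log\det M\le\operatorname{tr}M-n\le0$. This bounds the number of updates.

Let $W$ be invertible with rows $w_j^T$, and let $S_j$ be the row supports of $X$. Apply Hadamard's inequality to $WM^{-1}W^T$, then (1), then $\log x\le x-1$. This gives

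$$
\log(\det W)^2-\log\det M\le\sum_j\big[\beta(S_j)+2\zeta+q(w_j,S_j)+\epsilon w_j^TCw_j-1\big].
$$

Since $\sum_jq(w_j,S_j)\le\|W\|_F^2+\|WY-X\|_F^2$, the second inequality in (2) follows.

For the first, let $v_a$ be the unit vector along $M^{-1/2}u_a$, so that $\sum_ap_av_av_a^T=I$. Given $A\succ0$, put $A'=M^{1/2}AM^{1/2}$. Then

$$
\sum_ap_a\log(u_a^TAu_a)=\sum_ap_a\log\frac{p_a}{x_a}+\sum_ap_a\log(v_a^TA'v_a)\ge\sum_ap_av_a^T(\log A')v_a=\log\det A'.
$$

We used nonnegativity of relative entropy and Jensen's inequality. Substitute the definition of $u_a$, and take the infimum over $A$. ∎

*Proof of Proposition 4:* Let $L_j(b)=\sum_ib_i\|Y_i\|^2(m_i(p^j)-\Gamma s)$. For feasible $(W,X)$, inequality (2) implies

$$
n-\Phi(p^j)+L_j(b^j)\le g(W,X)+\epsilon\|WY\|_F^2+3\epsilon\rho .
$$

The price update is projected gradient ascent on a set of diameter $\sqrt N$, with gradients of norm at most $\rho n$. The standard regret bound [20] gives

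$$
\frac1J\sum_jL_j(b^j)\ge\max_{b\in[0,1]^N}\frac1J\sum_jL_j(b)-\frac{\rho n\sqrt N}{\sqrt J}\ge\Delta-\epsilon\rho .
$$

Average the first inequality over $j$, and use the concavity of $\Phi$. ∎

## Appendix C. Proof of Theorem 1

We need one lemma for the determinant and one for the column sparsities.

**Lemma 2.** *Let $\sum_ax_a=n$ and $M=\sum_ax_au_au_a^T\succ0$. Volume sampling includes $a$ with probability $\pi_a=x_au_a^TM^{-1}u_a$, and the sampled matrix $U$ satisfies*

$$
\mathbb E\log(\det U)^2\ge\log\det M-n .
$$

*The number $\nu$ of sampled indices in a fixed set $\mathcal A$ satisfies $\mathbb E(1+c)^\nu\le\exp(c\sum_{a\in\mathcal A}\pi_a)$ for all $c\ge0$.*

*Proof:* The sample is the determinantal process with projection kernel $\mathcal K_{ab}=\sqrt{x_ax_b}\,u_a^TM^{-1}u_b$. That is, it contains a set $\mathcal T$ with probability $\det\mathcal K_{\mathcal T}$ [19]. This gives $\pi_a$, and also $\mathbb E(1+c)^\nu=\det(I+c\mathcal K_{\mathcal A})\le\exp(c\operatorname{tr}\mathcal K_{\mathcal A})$.

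By Cauchy–Binet, the randomly ordered sample has density $n^n(\det U)^2/(n!\det M)$ relative to $n$ independent draws from $x/n$. The expected logarithm of this density is nonnegative, and $n!/n^n\ge e^{-n}$. ∎

**Lemma 3.** *Let $\nu$ be a nonnegative integer random variable with $\mathbb E(1+c)^\nu\le e^{cm}$ for all $c\ge0$. For $x\ge1$,*

$$
\mathbb E(\nu-\omega(x))_+\le(m-x)_++\epsilon .
$$

*Proof:* The hypothesis implies $\mathbb E\nu\le m$. Keep each of the $\nu$ items independently with probability $\min(1,x/m)$, and let $\nu'$ be the number kept. Then $\mathbb E(\nu-\nu')\le(m-x)_+$ and $\mathbb E(1+c)^{\nu'}\le e^{cx}$. With $\ell=\log(x/\epsilon)$ and $t=\min(1,\sqrt{\ell/x})$,

$$
\mathbb E(\nu'-\omega(x))_+\le t^{-1}\mathbb Ee^{t(\nu'-\omega(x))}\le t^{-1}e^{xt^2-t(\omega(x)-x)}\le t^{-1}e^{-\ell}\le\epsilon .\qquad\blacksquare
$$

*Proof for (P1):* The sampled candidates have objective at most $n-\log(\det U)^2$. By Lemma 2, its expectation is at most $2n-\log\det M$. Apply (2), and restore the original units.

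*Proof for (P0):* Let $P$ be the number of candidates with $\bar p_a>0$, and define

$$
M_z=\sum_a\bar p_ae^{z_a}w_aw_a^T,\qquad \varphi(z)=\log\det M_z-\langle\bar p,z\rangle .
$$

Let $\pi$ be the inclusion probabilities for the weights $\bar p_a$ and vectors $e^{z_a/2}w_a$. Then $\nabla\varphi=\pi-\bar p$ and $\nabla^2\varphi=\operatorname{diag}(\pi)-\mathcal K\circ\mathcal K\preceq I$. Taking $A=M_z^{-1}$ in the definition of $\Phi$ gives

$$
\Phi(\bar p)\le\varphi(z)+\sum_a\bar p_a\log(\pi_a/\bar p_a)\le\varphi(z). \tag{8}
$$

Also $\varphi(0)\le0$, and (3) with $(W,X)=(I,0)$ gives $\Phi(\bar p)\ge-2\rho$.

Put $\alpha=\epsilon^2/(9P\rho)$. Run gradient descent on $\varphi(z)+\alpha\|z\|^2/2$ from $0$, with step $1/(1+\alpha)$. Within $\lceil4(1+\alpha)/(\alpha\epsilon)\rceil$ steps it reaches a point with

$$
\alpha\|z\|^2\le4\rho,\qquad\|\pi-\bar p+\alpha z\|\le\sqrt{\alpha\epsilon\rho}.
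$$

This is the $z$ used by the algorithm. It satisfies

$$
\|\pi-\bar p\|_1\le3\sqrt{P\alpha\rho}=\epsilon,\qquad 
\langle\pi-\bar p,z\rangle\le\sqrt{\alpha\epsilon\rho}\,\|z\|-\alpha\|z\|^2\le\epsilon\rho .
$$

Lemma 2 and (8) now yield

$$
\mathbb E\log(\det\hat W)^2\ge\log\det M_z-n-\langle\pi,z\rangle\ge\Phi(\bar p)-n-\epsilon\rho .
$$

With the sampled supports, the objective equals $n-\log(\det\hat W)^2$. Delete entries until each column has at most $s'$. Each deletion in column $i$ costs at most $\|Y_i\|^2$, because $\|w_a\|\le1$. By Lemmas 2 and 3, the expected total cost is at most $\Delta+2\epsilon\rho$. Thresholding does at least as well. Hence, by (3),

$$
\mathbb E\,g(\hat W,\hat X)\le2n-\Phi(\bar p)+\Delta+3\epsilon\rho\le g(W,X)+n+\epsilon\|WY\|_F^2+7\epsilon\rho .
$$

Restoring the original units proves the theorem. ∎

*Proof of Corollary 1:* Let $(W,X)$ be a global minimizer. Optimal row scaling gives $\|w_j\|\le1$. Comparison with $(I,0)$ shows that the sparsification error, plus the penalty if present, is at most $\rho$. In both problems,

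$$
\|X\|_F^2\le\sum_i\|X_i\|_0\|Y_i\|^2\le s\rho .
$$

Thus $\|WY\|_F^2=\|X\|_F^2+\|WY-X\|_F^2\le(s+1)\rho$. Apply Theorem 1 and (4). ∎

## Appendix D. Proof of Theorem 2

The small-dimensional cases are immediate, so assume $n\ge3\gamma^{-5}$. Recall that $\rho=\epsilon^2$ and $\gamma\le1/4$.

*Construction of the frame.* Put $Q=\sum_a\bar p_aw_aw_a^T$ and $e_a=\sum_{i\notin S_a}\langle w_a,Y_i\rangle^2$. Then $\sum_a\bar p_ae_a=n-\operatorname{tr}Q$, and (8) gives $\Phi(\bar p)\le\log\det Q$. Applying (3) to an optimal orthonormal transform gives

$$
\sum_a\bar p_ae_a+\Delta+(\operatorname{tr}Q-n-\log\det Q)\le E_s^\perp+5\epsilon\rho\le2\epsilon^2. \tag{9}
$$

Each eigenvalue $x$ of $Q$ therefore satisfies $x-1-\log x\le2\epsilon^2$, so $|x-1|\le3\epsilon$.

Set $f_a=w_a/\|w_a\|$ and $r_a=\bar p_a\|w_a\|^2/(1+3\epsilon)$. Add the eigenvectors of $I-Q/(1+3\epsilon)$, with empty supports and with their eigenvalues as weights. These eigenvalues lie in $[0,6\epsilon]$. Now $\sum_ar_af_af_a^T=I$, no load has increased, and the weighted error has increased by at most $6\epsilon\rho$.

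**Lemma 4.** *Let $n_a$ be the multiplicity of $f_a$ after steps 1 and 2 of Section III-B, and let $G=\sum_an_af_af_a^T$. Then*

$$
\mathbb EG=(1-\gamma)I,\qquad \mathbb EG^2\preceq2I,\qquad \mathbb E\,\theta(\theta I+G)^{-1}=2\gamma I,\qquad \Pr\Big(\sum_an_a>n\Big)\le\gamma^4 .
$$

*Proof:* Write $\chi=1-2\gamma=\gamma/(\theta+\gamma)$. The first identity follows from $\mathbb En_a=(1-\gamma)r_a$. The sample size has mean $(1-\gamma)n$ and variance at most $3\gamma n$, so Chebyshev's inequality gives the last claim.

The second factorial moments are $r_ar_b[(1-\gamma)^2-\chi^2\langle f_a,f_b\rangle^2]$. Hence

$$
\mathbb EG^2=(1-\gamma)I+(1-\gamma)^2I-\chi^2\sum_{a,b}r_ar_b\langle f_a,f_b\rangle^3f_af_b^T .
$$

The last sum is positive semidefinite by the Schur product theorem.

Step 1 produces a set $\mathcal T$ with probability $\chi^{|\mathcal T|}(1-\chi)^{n-|\mathcal T|}D_{\mathcal T}\prod_{a\in\mathcal T}r_a$, where $D_{\mathcal T}$ is the Gram determinant of its vectors. Relative to the Poisson law of step 2 alone, $(n_a)$ therefore has density

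$$
(1-\chi)^n\sum_{\mathcal T}\theta^{-|\mathcal T|}D_{\mathcal T}\prod_{a\in\mathcal T}n_a=\frac{\det(\theta I+G)}{(\theta+\gamma)^n},
$$

by Cauchy–Binet. For any matrix $B$, the determinant $\det(B+G)$ is affine in each $n_a$, so its Poisson expectation is $\det(B+\gamma I)$. Differentiating in $B$ shows that the Poisson expectation of $\operatorname{adj}(\theta I+G)$ is $(\theta+\gamma)^{n-1}I$. Thus $\mathbb E(\theta I+G)^{-1}=I/(\theta+\gamma)$. ∎

*The error.* Let $\mathcal E$ be the event $\sum_an_a\le n$. The number of sampled supports containing $i$ satisfies the hypothesis of Lemma 3 with $m=m_i(\bar p)$. Using these supports and deleting excess entries, we obtain from (9)

$$
\mathbb E\big[E_{s'}(F)\,1_{\mathcal E}\big]\le E_s^\perp+12\epsilon\rho .
$$

Let $h$ denote clipping to $[\sqrt\theta,L]$, where $L^2=1/(8\epsilon)$. For $\sigma\ge0$,

$$
(h(\sigma)-\sigma)^2\le\frac{\theta^2}{\theta+\sigma^2}+\frac{\sigma^4}{16L^2}.
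$$

On $\mathcal E$ we have $F^TF=G$. Since $\theta\le4\gamma^2$, Lemma 4 gives

$$
\mathbb E\big[\|(\hat W-F)Y\|_F^2\,1_{\mathcal E}\big]\le(2\gamma\theta+\epsilon)\rho\le9\epsilon\rho .
$$

The complement of $\mathcal E$ contributes at most $\gamma^4\rho\le\epsilon\rho$. By Minkowski's inequality,

$$
\big(\mathbb E\,E_{s'}(\hat W)\big)^{1/2}\le(E_s^\perp)^{1/2}+(\sqrt{12}+3+1)\sqrt{\epsilon\rho}.
$$

*The conditioning.* The singular values lie in the stated interval by construction. Finally, $\sigma^2-\sigma^4/(4L^2)\le h(\sigma)^2\le L^2$, so

$$
\mathbb E\,\hat W^T\hat W\succeq(1-\gamma-4\epsilon-L^2\gamma^4)I\succeq(1-2\gamma)I .\qquad\blacksquare
$$

## Appendix E. Proof of Theorem 3

We use two published results.

- **Gap three-dimensional matching [21].** There is $c_0\in(0,1)$ for which the following is NP-hard. Given triples on $3q$ points, with each point in at least one and at most three triples, distinguish the existence of $q$ disjoint triples (YES) from every disjoint family having at most $(1-c_0)q$ triples (NO).
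- **Concentration [22, Theorem 5.17].** Let $\Psi$ be a function of independent Haar matrices in $SO(D)$ that is $L$-Lipschitz in their joint Frobenius norm. Then $\Pr(\Psi\ge\mathbb E\Psi+t)\le\exp(-(D-2)t^2/(24L^2))$.

*The reduction.* Take $d=2\lceil q^{2/\delta}\rceil$ and $n=3qd$, and assign $d$ coordinates of $\mathbb R^n$ to each point. For a triple $T$, let $P_T\in\mathbb R^{n\times3d}$ embed its coordinates. Draw independent Haar matrices $U_T\in SO(3d)$, and let $Y$ have the column blocks $P_TU_T$. Its columns are unit vectors, $n\le N\le3n$, and $\|Y\|_2\le\sqrt3$.

In a YES instance, the blocks of a perfect matching form an orthonormal basis. Using this basis as the rows of $W$ gives $\|WY-X\|_F^2=N-n$ for a code with $n$ nonzero entries and 1-sparse columns.

For any $X$, the Procrustes formula gives

$$
\min_{W^TW=I}\|WY-X\|_F^2=N-\Psi(X),\qquad \Psi(X):=2\|YX^T\|_*-\|X\|_F^2,
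$$

where $\|\cdot\|_*$ is the nuclear norm. Put $c_1=c_0^2/3072$.

**Lemma 5.** *In a NO instance, every fixed $X\in\mathbb R^{n\times N}$ with $\|X\|_2\le4$ satisfies $\mathbb E\Psi(X)\le n-3c_1n$.*

*Proof:* Let $B=YX^T$. Then $\|B\|_2\le7$ and $\mathbb E\|B\|_F^2=\|X\|_F^2$, so

$$
\mathbb E\Psi(X)=n-\mathbb E\sum_j(\sigma_j(B)-1)^2\le n-\tfrac1{64}\,\mathbb E\|B^TB-I\|_F^2. \tag{10}
$$

Split $X$ into blocks $X_T$, and put $p_T=\|X_T\|_F^2/(3d)$ and $D=\|XX^T-I\|_F$. Summing over unordered pairs of distinct intersecting triples,

$$
B^TB=XX^T+\sum_{T\sim T'}(A_{TT'}+A_{TT'}^T),\qquad A_{TT'}=X_T\,(U_T^TP_T^TP_{T'}U_{T'})\,X_{T'}^T .
$$

The summands are centered and uncorrelated, since $-U_T$ has the same law as $U_T$. The matrix in parentheses has uncorrelated entries of common variance $v\ge1/(9d)$. Therefore $\mathbb E\|A_{TT'}\|_F^2\ge d\,p_Tp_{T'}$ and $\mathbb E\operatorname{tr}(A_{TT'}^2)=v\|X_{T'}^TX_T\|_F^2\ge0$. It follows that

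$$
\mathbb E\|B^TB-I\|_F^2\ge D^2+2d\sum_{T\sim T'}p_Tp_{T'}. \tag{11}
$$

Next, $3d\sum_Tp_T=\operatorname{tr}XX^T\ge n-\sqrt nD$, and

$$
3d\sum_T(p_T-1)_+\le\operatorname{tr}(X^TX-I)_+\le\sqrt nD .
$$

Select each triple independently with probability $\min(p_T,1)$, and delete one member of each intersecting selected pair. The result is a disjoint family, so its expected size is at most $(1-c_0)q$. Multiplying by $3d$ gives

$$
c_0n\le2\sqrt nD+3d\sum_{T\sim T'}p_Tp_{T'} .
$$

One of the two terms is at least $c_0n/2$. In either case the right side of (11) is at least $c_0^2n/16$. Substitute in (10). ∎

**Lemma 6.** *In a NO instance, with probability $1-o(1)$, every $X$ with at most $Nn^{1-\delta}$ nonzero entries satisfies $\Psi(X)\le n-c_1n$.*

*Proof:* Fix $X$, and split its SVD as $X=X'+X''$, where $X''$ contains the singular values above $4$. Then $2\|YX''^T\|_*\le2\sqrt3\|X''\|_*\le\|X''\|_F^2$, so $\Psi(X)\le\Psi(X')$. As a function of $(U_T)$, the quantity $\Psi(X')$ is $8\sqrt n$-Lipschitz. Lemma 5 and concentration give

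$$
\Pr\big(\Psi(X)>n-2c_1n\big)\le e^{-\Omega(nd)} .
$$

If $\|X\|_F\ge2\sqrt N$, then $\Psi(X)\le0$. Inside that ball, $\Psi$ is $6\sqrt N$-Lipschitz in $X$. Enumerating supports shows that the sparse matrices in the ball have a net of radius $c_1n/(6\sqrt N)$ and size $\exp(O(n^{2-\delta}\log n))$. Since $d\ge n^{1-\delta/2}/3$, a union bound completes the proof. ∎

*Part 1.* In a YES instance, $E_1^\perp\le N-n$. In a NO instance, with high probability, every orthonormal $W$ has $E_{n^{1-\delta}}(W)\ge N-n+c_1n$. Since $\|Y\|_F^2\le3n$, an algorithm for task 1 with small enough $c$ distinguishes the two cases.

*Part 2.* Take $\xi=1/2$ and $\lambda=36/c_1$. Let $O$ be the orthonormal polar factor of $W$. Since $\sigma^2/2-\log\sigma-1/2\ge(\sigma-1)^2/2$,

$$
g(W,X)-\frac{\lambda n}2\ge\|WY-X\|_F^2+\frac\lambda2\|W-O\|_F^2\ge\frac{\|OY-X\|_F^2}{1+6/\lambda}.
$$

The last step uses $\|OY-X\|_F\le\|WY-X\|_F+\sqrt3\|W-O\|_F$ and Cauchy–Schwarz. In a NO instance, the right side is at least $N-n+c_1n/2$ for every $X$ covered by Lemma 6. In a YES instance, the left side takes the value $N-n$ at a feasible pair. The gap is a constant multiple of $\lambda n+\|Y\|_F^2$.

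*Part 3.* Keep these parameters, and take $\eta_i^2=c_1/4$. The YES value increases by $c_1n/4$. In a NO instance, codes not covered by Lemma 6 have penalty above $N$ for large $n$, and the others obey the bound just proved. A gap of $c_1n/4$ remains.

Rounding $Y$ to polynomially many bits preserves all these gaps. ∎
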